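\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\BE}{\mathcal E}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dc}{\mathrm{dc}}
\newcommand{\tO}{\widetilde O}

\title{A Nearly Minimax-Optimal Model-Free Posterior Sampling Method\\ without Bellman Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
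\maketitle

\begin{abstract}
Dann, Mohri, Zhang and Zimmert showed that model-free posterior sampling has regret $\tO(b\sqrt{dHT\ln|\cF|})$ over $T$ episodes of length $H$, for a product class $\cF$ of Q-functions with range $b$ and Bellman-Eluder dimension $d$. Their bound requires $\cF$ to be closed under Bellman backups. We remove this requirement and also remove a factor $\sqrt H$. Assuming only realizability, our method has expected regret $\tO(b\sqrt{dT\ln|\cF|})$ plus a term that is polylogarithmic in $T$, and it adapts to the variance of the return. The method follows each sampled policy for a random, heavy-tailed number of episodes. As a consequence, the minimax rate $d\sqrt{H^3T}$ of linear MDPs extends to linear Bellman complete MDPs and to linear $Q^\star/V^\star$ MDPs. A variant reduces the sample complexity of learning with low Bellman rank from quadratic to linear in the rank.
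\end{abstract}

\section{Introduction}

An agent in an unknown environment has to collect reward and information with the same actions. Posterior sampling \citep{thompson} does so by drawing a plausible hypothesis and acting as if it were true. When observations are rich, a class of plausible value functions is often easier to specify than a class of models, and this motivates posteriors that are defined directly over Q-functions.

\citet{dann} gave such a method together with a worst-case guarantee for general function classes. For problems of Bellman-Eluder dimension $d$, their main theorem yields regret $\tO(b\sqrt{dHT\ln|\cF|})$, on a par with the optimistic algorithms ELEANOR \citep{zanette} and GOLF \citep{jin}. These guarantees have two weaknesses.

The first is Bellman completeness, which asks that the backup of every function in the class lie in the class. Unlike realizability, it can be destroyed by enlarging the class. Without it, the available methods estimate average Bellman errors from long runs of a fixed policy, and the rates deteriorate. The sample complexity of OLIVE is quadratic in $d$ \citep{jiang,jin}, and the best regret bound we know for general on-policy bilinear classes grows as $T^{2/3}$ \citep{liub}.

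The second is the horizon. In linear MDPs the bound becomes $dH^2\sqrt T$, whereas the minimax rate is $d\sqrt{H^3T}$. The model-free algorithms that attain this rate use variance-weighted regression, and they assume more than completeness: backups of bonus-augmented value functions and their second moments must also be representable \citep{voql,he,mql}.

This paper removes both weaknesses with one algorithm. Our contributions are the following.
\begin{itemize}
\item We introduce batches of random length $n$ with $\Pr(n\ge m)=1/m$. Such a batch costs $O(\ln T)$ episodes in expectation, yet it refutes a function with average Bellman error $e$ with probability of order $e^2$, up to scaling and logarithms. This takes over the role of completeness.
\item Under realizability and boundedness alone, we prove an expected regret bound with leading term $\sqrt{d\ln|\cF|\sum_t\Var(\pi_t)}$, where $\Var(\pi)$ is the variance of the return (Theorem~\ref{thm:main}). In the worst case this is $b\sqrt{dT\ln|\cF|}$.
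\item We deduce the minimax rate, up to logarithms, for linear Bellman complete MDPs and linear $Q^\star/V^\star$ MDPs (Corollary~\ref{cor:linear}). We also obtain a sample complexity that is linear in the original Bellman rank of \citet{jiang} (Theorem~\ref{thm:vtype}).
\end{itemize}

\subsection{Further Related Work}

The optimistic prior is taken from \citet{dann} and \citet{feelgood}. Their approach was extended by \citet{agarwalzhang} and \citet{gec}, whose squared-loss model-free guarantees again assume forms of completeness. Without completeness, \citet{dong} obtained $\sqrt T$ regret for the original Bellman rank by running OLIVE-style elimination at several accuracies; their bound depends polynomially on the number of actions. For on-policy bilinear classes \citep{du}, the estimation-to-decisions approach gives $T^{3/4}$ \citep{foster} and $T^{2/3}$ \citep{liub}, using batches of fixed length. \citet{liua} reached $\sqrt T$ in the special case of linear $Q^\star/V^\star$. Variance-dependent bounds are known under distributional Bellman completeness \citep{wang} and in linear MDPs, most recently by \citet{zhao26}. \citet{fan} gave a polynomial-time algorithm under linear Bellman completeness, with a much larger sample complexity.

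Several of our tools are borrowed. Testing average Bellman errors is the idea behind OLIVE. Spending equal expected effort on every scale is known in property testing as Levin's work investment strategy \citep{goldreich}, and a similar device underlies randomized multilevel Monte Carlo \citep{rhee}. We are not aware of an earlier use of it to dispense with completeness. The law of total variance is used as in \citet{azar}. Lemma~\ref{lem:eluder} combines the bucketing argument of \citet{russo}, in the form used by \citet{dann}, with a dyadic grouping of the kind common in variance-aware bandits \citep[e.g.][]{zhao23}.

\section{Setting and Notation}

\paragraph{Episodic Markov decision process.}
The agent plays $T\ge2$ episodes of length $H$, each starting from the same state $x^1$. At step $h$ it sees a state $x^h$, takes an action $a^h$, and receives a reward $r^h\in[0,1]$. The law of $(r^h,x^{h+1})$ depends only on $h$ and $z^h=(x^h,a^h)$. We write $Q^\pi_h,V^\pi_h$ for the value functions of a deterministic Markov policy $\pi$, and $Q^\star_h,V^\star_h$ for the optimal ones. All functions with step index $H+1$ are zero. Let
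\[
\rho(\pi)=V_1^\star(x^1)-V_1^\pi(x^1),\qquad
\Var(\pi)=\Var_\pi\Big(\sum_{h=1}^H r^h\Big),\qquad
\Reg(T)=\sum_{t=1}^T\rho(\pi_t),
\]
where $\pi_t$ is the policy of episode $t$.

\paragraph{Value function approximation.}
The agent is given finite sets $\cF_h$ of state-action functions and a class $\cF\subseteq\cF_1\times\dots\times\cF_H$. The main case, and the one in \citet{dann}, is the full product. For $f\in\cF$ put $f^h(x)=\max_af^h(x,a)$, and let $\pi_f$ be the greedy policy under a fixed tie-breaking rule.

\begin{assumption}[Boundedness]\label{as:b}
For a known $b\ge1$, the functions $Q_h^\star$ and all members of $\cF_h$ take values in $[0,b-1]$.
\end{assumption}
\begin{assumption}[Realizability]\label{as:r}
Some $f_\star\in\cF$ satisfies $\|f_\star^h-Q_h^\star\|_\infty\le b/T$ for all $h$.
\end{assumption}

The slack $b/T$ lets us treat an infinite class by passing to a cover. We do not assume \emph{completeness}, which means $\cT_h\cF_{h+1}\subseteq\cF_h$ for the operator $(\cT_hf^{h+1})(z)=\E[r^h+f^{h+1}(x^{h+1})\mid z^h=z]$.

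\paragraph{Additional notation.}
The temporal difference (TD) error, the Bellman residual and the average Bellman error are
\[
\delta^h(f)=f^h(z^h)-r^h-f^{h+1}(x^{h+1}),\qquad
\BE_h(f)=f^h-\cT_hf^{h+1},\qquad
e_h(g,f)=\E_{\pi_g}[\delta^h(f)].
\]
All three lie in $[-b,b]$ and depend on $f$ only through the pair $(f^h,f^{h+1})$. Along a trajectory of $\pi_g$ the TD errors of $g$ telescope, which gives the identity \citep{jiang}
\begin{equation}\label{eq:telescope}
g^1(x^1)-V_1^{\pi_g}(x^1)=\sum_{h=1}^He_h(g,g).
\end{equation}
Let $\kappa_h=\max\{1,\ln|\cF_h|\}$ for $h\le H$, $\kappa_{H+1}=0$, $\kappa=\sum_h\kappa_h$ and $\kappa_{\max}=\max_h\kappa_h$. The symbol $\lesssim$ hides universal constants, and $\tO$ also hides powers of $\ln(2HT)$.

\section{Random-Batch Posterior Sampling Algorithm}

The algorithm has an optimism parameter $\lambda>0$ and uses the quantities
\begin{gather*}
L=\lceil10\ln(2HT)\rceil,\qquad B=2bL,\qquad \gamma=\frac{\kappa+L}{\lambda}+\frac bT,\\
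\beta_h=\kappa_h+\kappa_{h+1}+L,\qquad w_h=B\sqrt{\beta_h+H}.
\end{gather*}

\paragraph{Random batches.}
Having sampled a function $g$, the agent independently draws $n\in\{1,\dots,T\}$ with
\begin{equation}\label{eq:length}
\Pr(n\ge m)=1/m\qquad(m=1,\dots,T)
\end{equation}
and follows $\pi_g$ for $n$ episodes. We index these episodes by $i=1,\dots,n$. Note that $\E n\le1+\ln T\le L$.

\paragraph{Test-based likelihood.}
Let $S_m^h(f)=\sum_{i\le m}\delta_i^h(f)$. The batch \emph{rejects} the pair $(f^h,f^{h+1})$ if
\[
\max_{m\le n}|S_m^h(f)|>\theta^h .
\]
The threshold $\theta^h$ should match the fluctuations of $S^h_m(f_\star)$, so it has to reflect the unknown noise level at step $h$. We estimate this level from the truncated returns $Y_i^h=\min\{B,\sum_{j\ge h}r_i^j\}$. With $\bar V(g)=\min\{b,\,g^1(x^1)+\gamma\}$, define
\begin{align*}
\hat f^h&\in\operatorname*{arg\,min}_{u\in\cF_h}\sum_{i=1}^n\big(u(z_i^h)-Y_i^h\big)^2,
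&W^h&=\sum_{i=1}^n\big(\hat f^h(z_i^h)-r_i^h-\hat f^{h+1}(z_i^{h+1})\big)^2,\\
U_i&=\bar V(g)-Y_i^1,
&D&=b\,\Big|\sum_{i=1}^nU_i\Big|+\frac1H\sum_{i=1}^nU_i^2 .
\end{align*}
The regression is misspecified, because $Q_h^{\pi_g}$ need not lie in $\cF_h$. Its bias is controlled by the suboptimality of $\pi_g$, and $D$ is an observable allowance for this bias. We set
\begin{equation}\label{eq:threshold}
\theta^h=c\sqrt{L\min\{nb^2,\;W^h+D+w_h^2\}},
\end{equation}
where $c$ is the universal constant of Lemma~\ref{lem:calibration}.

\paragraph{Optimistic posterior.}
Let $\cV_k$ be the set of $f\in\cF$ none of whose $H$ pairs was rejected by batches $1,\dots,k-1$. Multiplying the optimistic prior of \citet{dann} by this zero-one likelihood gives the generalized posterior
\begin{equation}\label{eq:posterior}
p_k(f)\propto\exp\big(\lambda f^1(x^1)\big)\,\I\{f\in\cV_k\}.
\end{equation}
If $\cV_k$ is empty, $p_k$ is an arbitrary distribution on $\cF$.

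\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{class $\cF$, range $b$, optimism parameter $\lambda$, number of episodes $T$}
\For{$k=1,2,\dots$, stopping as soon as $T$ episodes have been played}{
Draw $f_k\sim p_k$, then draw an independent length $n_k$ from \eqref{eq:length}\;
Follow $\pi_{f_k}$ for $n_k$ episodes\;
Compute the thresholds \eqref{eq:threshold} from this batch and form $p_{k+1}$ by \eqref{eq:posterior}\;
}
\caption{Random-Batch Posterior Sampling}\label{alg}
\end{algorithm}

Our results are statistical. We do not know how to sample from \eqref{eq:posterior} efficiently for general classes.

\section{Regret of Random-Batch Posterior Sampling}

\paragraph{Function class term.}
The size of the class enters through $\kappa$. For a product class with $|\cF_h|\ge3$ we have $\kappa=\ln|\cF|$. For an arbitrary class with $|\cF|\ge3$, taking $\cF_h$ to be its projections gives $\kappa\le H\ln|\cF|$.

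\paragraph{Structural complexity measure.}
We use the Bellman-Eluder dimension of \citet{jin} at scale $b/T$, with respect to the distributions induced by greedy policies.

\begin{definition}\label{def:dim}
For $e:\cF\times\cF\to[-b,b]$, let $\dim(e)$ be the largest length of a sequence $(g_1,f_1),\dots,(g_m,f_m)$ such that, for some $\epsilon>b/T$ and all $i\le m$,
\[
\sum_{j<i}e(g_j,f_i)^2\le\epsilon^2\qquad\text{and}\qquad|e(g_i,f_i)|>\epsilon .
\]
The Bellman-Eluder dimension is $d=\max\{1,\dim(e_1),\dots,\dim(e_H)\}$.
\end{definition}

\paragraph{Main regret bound.}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:b} and~\ref{as:r}, Algorithm~\ref{alg} with any $\lambda>0$ satisfies both
\begin{align}
\E[\Reg(T)]&=\tO\Bigg(\sqrt{d\kappa\,\E\sum_{t=1}^T\Var(\pi_t)}+bd\kappa\big(H+\sqrt{\kappa_{\max}}\big)+\frac{T\kappa}{\lambda}\Bigg),\label{eq:main}\\
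\E[\Reg(T)]&=\tO\Big(b\sqrt{dH\kappa T}+\frac{T\kappa}{\lambda}\Big).\label{eq:allT}
\end{align}
For $\lambda\ge T/b$ the terms $T\kappa/\lambda$ can be dropped, and in particular
\begin{equation}\label{eq:worst}
\E[\Reg(T)]=\tO\Big(\sqrt{b\,V_1^\star(x^1)\,d\kappa T}+bd\kappa\big(H+\sqrt{\kappa_{\max}}\big)\Big).
\end{equation}
\end{theorem}

The algorithm needs to know neither $d$ nor the variances. The proof uses sampling only to obtain approximate optimism, so it also covers the rule $\lambda=\infty$ that selects the most optimistic member of $\cV_k$.

\subsection{Relation to the Decoupling Coefficient and to Bellman Rank}

\paragraph{Decoupling coefficient.}
\citet{dann} state their theorem in terms of the smallest number $\dc(\mu)$ such that every sequence $f_1,\dots,f_T\in\cF$ satisfies
\begin{equation}\label{eq:dc}
\sum_{h=1}^H\sum_{t=1}^Te_h(f_t,f_t)\le\mu\sum_{h=1}^H\sum_{t=1}^T\sum_{s<t}\E_{\pi_{f_s}}\big[\BE_h(f_t)(z^h)^2\big]+\frac{\dc(\mu)}{4\mu}.
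\end{equation}
For a finite, realizable and complete product class with uniform priors, their bound is $O(\mu b^2\kappa T+\dc(\mu)/\mu)$. They also show that $\dc(\mu)=O(H\ln T)$ times the Bellman-Eluder dimension for $\mu\le1$, which leads to the rate quoted in the introduction. Completeness cannot be removed from their theorem while this coefficient is kept as the only structural measure.

\begin{proposition}\label{prop:lower}
For every $T$ there is a product class $\cF$ with $|\cF|=8T$, $H=3$ and $b=2$, and a family of MDPs, each with $Q^\star\in\cF$ and $\sup_{\mu\le1}\dc(\mu)\le4$, such that every algorithm has $\E[\Reg(T)]\ge T/4$ on some member of the family.
\end{proposition}

When completeness does hold, $\dc$ may be small although $d$ is large. This case can be retained by adding the constraint of GOLF. Let $\cL_k^h(f^h,f^{h+1})$ be the sum of $\delta^h(f)^2$ over the first episodes of batches $1,\dots,k-1$.

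\begin{proposition}\label{prop:golf}
Suppose that Assumption~\ref{as:b} holds and $Q^\star\in\cF$. Restrict $p_k$ further to those $f$ with
\[
\cL_k^h(f^h,f^{h+1})\le\min_{u\in\cF_h}\cL_k^h(u,f^{h+1})+b^2\beta_h\qquad\text{for all }h.
\]
Then Theorem~\ref{thm:main} remains valid. If moreover completeness holds and $\lambda\ge T/b$, then
$\E[\Reg(T)]=\tO(\mu b^2\kappa T+\dc(\mu)/\mu+b\kappa)$ for every $\mu>0$.
\end{proposition}

The last bound follows from the known analysis of GOLF \citep{jin,xie}. We include it to show that a single algorithm has the old guarantee together with the new ones.

\paragraph{Bellman rank.}
The original Bellman rank of \citet{jiang}, which is not covered by \citet{dann}, is the largest rank of the matrices
\[
e_h^{\mathrm V}(g,f)=\E_{x^h\sim\pi_g}\big[\BE_h(f)(x^h,\pi_f(x^h,h))\big].
\]
Let $d_{\mathrm V}=\max\{1,\max_h\dim(e_h^{\mathrm V})\}$. By Lemma~\ref{lem:rank}, $d_{\mathrm V}$ is at most the Bellman rank, up to a logarithmic factor. Suppose that there are $A$ actions. The \emph{V-type variant} of Algorithm~\ref{alg} runs $T$ full batches. In batch $k$, for each $h$, it collects $n_k$ episodes that follow $\pi_{f_k}$ before step $h$ and act uniformly at step $h$. The test for step $h$ uses these episodes, with $\delta^h(f)$ replaced by $A\,\I\{a^h=\pi_f(x^h,h)\}\,\delta^h(f)$. Its threshold is $c'b(\sqrt{An_kL}+AL)$ for a sufficiently large universal constant $c'$.

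\begin{theorem}\label{thm:vtype}
Let Assumptions~\ref{as:b} and~\ref{as:r} hold and let $\lambda\ge T/b$. With probability at least $1-1/T$, the V-type variant uses $O(HTL)$ episodes and
\[
\frac1T\sum_{k=1}^T\rho(\pi_{f_k})=\tO\Big(b\sqrt{d_{\mathrm V}AH\kappa/T}\Big).
\]
Thus the uniform mixture of the $\pi_{f_k}$ is $\varepsilon$-optimal after $\tO(b^2d_{\mathrm V}AH^2\kappa/\varepsilon^2)$ episodes.
\end{theorem}

For constant $b$, the guarantee of OLIVE is $\tO(d_{\mathrm V}^2AH^3\ln|\cF|/\varepsilon^2)$ \citep{jiang,jin}. Theorem~\ref{thm:vtype} saves a factor $d_{\mathrm V}$ even for classes without product structure.

\subsection{Interpretation of Theorem~\ref{thm:main}}

For a product class, \eqref{eq:allT} is the Bellman-Eluder rate of \citet{dann}, now without completeness and for every $T$. Once $T\ge d\kappa(H^2+\kappa_{\max})$, the bound \eqref{eq:worst} is $\tO(b\sqrt{d\kappa T})$, which is smaller by $\sqrt H$. If the returns of the greedy policies are deterministic, then \eqref{eq:main} is polylogarithmic in $T$ for fixed $d$ and $\kappa$.

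We next specialize to known feature maps $\phi(x,a),\psi(x)\in\mathbb R^{d_\phi}$. An MDP is \emph{linear Bellman complete} if each $\cT_h$ maps bounded linear functions of $\phi$ to linear functions of $\phi$. Linear MDPs are a special case. An MDP is \emph{linear $Q^\star/V^\star$} if each $Q_h^\star$ is linear in $\phi$ and each $V_h^\star$ is linear in $\psi$.

\begin{corollary}\label{cor:linear}
In both settings, Algorithm~\ref{alg} with $b=H+1$, $\lambda=T/b$ and a suitable cover $\cF$ satisfies
\[
\E[\Reg(T)]=\tO\Bigg(d_\phi\sqrt{H\,\E\sum_{t=1}^T\Var(\pi_t)}+d_\phi^2H^3+d_\phi^{5/2}H^2\Bigg),
\]
where $\tO$ also hides powers of $\ln(2d_\phi)$. The first term is at most $\tO(d_\phi\sqrt{H^3T})$.
\end{corollary}

For large $T$, every algorithm has regret $\Omega(d_\phi\sqrt{H^3T})$ on some linear MDP \citep{zhou,he}. Linear MDPs are linear Bellman complete. The instances in that lower bound have only two reachable states per step, so they are also linear $Q^\star/V^\star$. Hence the leading term of Corollary~\ref{cor:linear} is optimal up to logarithms in both settings, and the rate $b\sqrt{d\kappa T}$ cannot be improved in general.

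Under linear Bellman completeness, the best earlier rate we know is $d_\phi H^2\sqrt T$ \citep{zanette,dann}. For linear $Q^\star/V^\star$ with total reward at most one, \citet{liua} prove $O(H\sqrt{d_\phi T\ln|\cF|})$. In that normalization our leading term is $\sqrt{d_\phi\kappa T}$, which is smaller by at least $\sqrt H$. For linear MDPs, \citet{zhao26} obtain a comparable leading term with remainder $d_\phi^5H^4$. Our remainder is smaller, but their algorithm runs in polynomial time, allows adversarial initial states, and has a high-probability guarantee.

\section{Proof Overview of Theorem~\ref{thm:main}}

This section ignores logarithms and lower-order terms. The complete argument is in Appendix~\ref{app:main}.

Let $\Delta(g)=\bar V(g)-V_1^{\pi_g}(x^1)$. Because of the optimistic prior, $\Delta(f_k)$ bounds the suboptimality of $\pi_{f_k}$. We first show that $(\theta^h)^2$ is large enough to protect $f_\star$, and at most of order $nv_h(g)$, for noise levels that satisfy
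\[
\sum_hv_h(g)=2\Var(\pi_g)+Hb\Delta(g).
\]
Only the single function $f_\star$ needs protection, so the leading part of the threshold contains no factor $\ln|\cF|$.

A pair with average Bellman error $e$ is then rejected with constant probability once $n\gtrsim v_h(g)/e^2$. By \eqref{eq:length}, the batch is this long with probability about $e^2/v_h(g)$. A pair whose rejection probabilities add up to much more than $\beta_h$ is very unlikely to survive. Therefore
\[
\sum_{j<k}\frac{e_h(f_j,f_k)^2}{v_h(f_j)}\lesssim\beta_h\qquad\text{for all }h,k.
\]
Earlier analyses derive an unweighted inequality of this kind from completeness. Here the square comes from the law of the batch length, and no squared Bellman error is ever estimated.

An eluder argument turns the inequality into $\sum_k|e_h(f_k,f_k)|\lesssim\sqrt{d\beta_h\sum_kv_h(f_k)}$. By \eqref{eq:telescope} and Cauchy--Schwarz over $h$, the sum $R=\sum_k\Delta(f_k)$ obeys
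\[
R\lesssim\sqrt{d\kappa\Big(\sum_k\Var(\pi_{f_k})+HbR\Big)},
\]
which we solve for $R$. Each length $n_k$ is drawn after $f_k$, so the expected regret is at most $\E n\le L$ times $\E R$.

\section{Conclusion}

With batches of random length, realizability suffices for $\sqrt T$ regret with a $\sqrt d$ dependence on the Bellman-Eluder dimension and with the optimal dependence on the horizon. Our regret bounds hold in expectation and carry more logarithmic factors than those of \citet{dann}. They also use covering numbers where that paper allows a general prior. We leave open high-probability regret bounds, a $\sqrt{d_{\mathrm V}AT}$ regret rate for the original Bellman rank, and efficient implementations.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2023)]{voql} A.~Agarwal, Y.~Jin, and T.~Zhang. VO$Q$L: Towards optimal regret in model-free RL with nonlinear function approximation. \emph{COLT}, 2023.
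\bibitem[Agarwal and Zhang(2022)]{agarwalzhang} A.~Agarwal and T.~Zhang. Non-linear reinforcement learning in large action spaces: Structural conditions and sample-efficiency of posterior sampling. \emph{COLT}, 2022.
\bibitem[Azar et~al.(2013)]{azar} M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.
\bibitem[Dann et~al.(2021)]{dann} C.~Dann, M.~Mohri, T.~Zhang, and J.~Zimmert. A provably efficient model-free posterior sampling method for episodic reinforcement learning. \emph{NeurIPS}, 2021. arXiv:2208.10904.
\bibitem[Dong et~al.(2020)]{dong} K.~Dong, J.~Peng, Y.~Wang, and Y.~Zhou. $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. \emph{COLT}, 2020.
\bibitem[Du et~al.(2021)]{du} S.~Du, S.~Kakade, J.~Lee, S.~Lovett, G.~Mahajan, W.~Sun, and R.~Wang. Bilinear classes: A structural framework for provable generalization in RL. \emph{ICML}, 2021.
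\bibitem[Fan(2026)]{fan} C.~Fan. Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768, 2026.
\bibitem[Foster et~al.(2023)]{foster} D.~Foster, N.~Golowich, J.~Qian, A.~Rakhlin, and A.~Sekhari. Model-free reinforcement learning with the decision-estimation coefficient. \emph{NeurIPS}, 2023.
\bibitem[Freedman(1975)]{freedman} D.~Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3, 1975.
\bibitem[Goldreich(2017)]{goldreich} O.~Goldreich. \emph{Introduction to Property Testing}. Cambridge University Press, 2017.
\bibitem[He et~al.(2023)]{he} J.~He, H.~Zhao, D.~Zhou, and Q.~Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. \emph{ICML}, 2023.
\bibitem[Jiang et~al.(2017)]{jiang} N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford, and R.~Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. \emph{ICML}, 2017.
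\bibitem[Jin et~al.(2021)]{jin} C.~Jin, Q.~Liu, and S.~Miryoosefi. Bellman Eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. \emph{NeurIPS}, 2021. arXiv:2102.00815.
\bibitem[Liu et~al.(2025a)]{liua} H.~Liu, C.-Y. Wei, and J.~Zimmert. Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974, 2025.
\bibitem[Liu et~al.(2025b)]{liub} H.~Liu, C.-Y. Wei, and J.~Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882, 2025.
\bibitem[Rhee and Glynn(2015)]{rhee} C.-H. Rhee and P.~Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63, 2015.
\bibitem[Russo and Van~Roy(2013)]{russo} D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem[Thompson(1933)]{thompson} W.~R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25, 1933.
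\bibitem[Wang et~al.(2024)]{wang} K.~Wang, O.~Oertell, A.~Agarwal, N.~Kallus, and W.~Sun. More benefits of being distributional: Second-order bounds for reinforcement learning. \emph{ICML}, 2024.
\bibitem[Xie et~al.(2023)]{xie} T.~Xie, D.~Foster, Y.~Bai, N.~Jiang, and S.~Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.
\bibitem[Zanette et~al.(2020)]{zanette} A.~Zanette, A.~Lazaric, M.~Kochenderfer, and E.~Brunskill. Learning near optimal policies with low inherent Bellman error. \emph{ICML}, 2020.
\bibitem[Zhang(2022)]{feelgood} T.~Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. \emph{SIAM Journal on Mathematics of Data Science}, 4, 2022.
\bibitem[Zhao et~al.(2023)]{zhao23} H.~Zhao, J.~He, D.~Zhou, T.~Zhang, and Q.~Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. \emph{COLT}, 2023.
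\bibitem[Zhao et~al.(2024)]{mql} H.~Zhao, J.~He, and Q.~Gu. A nearly optimal and low-switching algorithm for reinforcement learning with general function approximation. \emph{NeurIPS}, 2024.
\bibitem[Zhao et~al.(2026)]{zhao26} Q.~Zhao, Q.~Di, J.~He, H.~Zhao, K.~Ji, and Q.~Gu. Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596, 2026.
\bibitem[Zhong et~al.(2022)]{gec} H.~Zhong, W.~Xiong, S.~Zheng, L.~Wang, Z.~Wang, Z.~Yang, and T.~Zhang. GEC: A unified framework for interactive decision making in MDP, POMDP, and beyond. arXiv:2211.01962, 2022.
\bibitem[Zhou et~al.(2021)]{zhou} D.~Zhou, Q.~Gu, and C.~Szepesv\'ari. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. \emph{COLT}, 2021.
\end{thebibliography}

\appendix

\section{Full Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Preliminaries}

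Let $X_1,\dots,X_n$ be independent copies of a random variable with $|X|\le\nu$, and write $\|X\|^2=\sum_iX_i^2$. Each of the following two lines holds with probability at least $1-2e^{-L}$:
\begin{gather}
\max_{m\le n}\Big|\sum_{i\le m}(X_i-\E X)\Big|\lesssim\sqrt{nL\,\E X^2}+\nu L,\label{eq:B}\\
\|X\|^2\lesssim n\E X^2+\nu^2L\qquad\text{and}\qquad n\E X^2\lesssim\|X\|^2+\nu^2L.\label{eq:N}
\end{gather}
The first is the maximal form of Bernstein's inequality \citep{freedman}. The second follows by applying the first to $X^2$ and using $\E X^4\le\nu^2\E X^2$.

For a deterministic policy $\pi$, put $G^h=\sum_{j\ge h}r^j$, $Y^h=\min\{B,G^h\}$, and
\[
\delta_\pi^h=Q_h^\pi(z^h)-r^h-V_{h+1}^\pi(x^{h+1}),\qquad
\delta_\star^h=Q_h^\star(z^h)-r^h-V_{h+1}^\star(x^{h+1}).
\]
Both $\delta^h_\pi$ and $\delta^h_\star$ lie in $[-b,b]$ and have mean zero given the trajectory up to $z^h$. Let $\sigma_h^2(\pi)=\E_\pi(\delta_\pi^h)^2$.

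\begin{lemma}\label{lem:returns}
For every deterministic policy $\pi$ and every $h$:
\begin{enumerate}
\item[(i)] $\sum_{j=1}^H\sigma_j^2(\pi)=\Var(\pi)\le2bV_1^\star(x^1)$;
\item[(ii)] $\E_\pi[(Q_h^\star-Q_h^\pi)(z^h)^2]\le b\rho(\pi)$ and $\E_\pi(\delta_\star^h)^2\le2\sigma_h^2(\pi)+2b\rho(\pi)$;
\item[(iii)] $0\le Q_h^\pi(z^h)-\E_\pi[Y^h\mid z^h]\le b/T$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $V_1^\pi(x^1)-G^1=\sum_j\delta_\pi^j$, which is a sum of martingale differences. This gives the equality. Next, $(G^1)^2=\sum_jr^j(r^j+2G^{j+1})$, and $G^{j+1}$ has conditional mean at most $b-1$ given the trajectory up to $(r^j,x^{j+1})$. Hence $\E_\pi(G^1)^2\le2bV_1^\pi(x^1)$.

(ii) Let $\Gamma_h=(V_h^\star-V_h^\pi)(x^h)\in[0,b]$. Along trajectories of $\pi$,
\[
\Gamma_h\ge(Q_h^\star-Q_h^\pi)(z^h)=\E[\Gamma_{h+1}\mid z^h]\ge0 .
\]
All these variables therefore have mean at most $\Gamma_1=\rho(\pi)$ and second moment at most $b\rho(\pi)$. The second claim follows from $\delta_\star^h-\delta_\pi^h=\E[\Gamma_{h+1}\mid z^h]-\Gamma_{h+1}$.

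(iii) Starting at step $h$, cut the trajectory into segments, closing a segment as soon as its total reward exceeds $2b-1$. Each segment has reward at most $2b$. The expected remaining reward never exceeds $b-1$, so by Markov's inequality each new segment is closed with conditional probability at most $1/2$. Thus $\Pr(G^h>2bj\mid z^h)\le2^{-j}$ for every integer $j\geq 0$, and
\[
\E[(G^h-B)_+\mid z^h]\le\sum_{j\ge L}2b\,2^{-j}=4b\,2^{-L}\le b/T.\qedhere
\]
\end{proof}

Call $g\in\cF$ \emph{optimistic} if $\bar V(g)\ge V_1^\star(x^1)$. For optimistic $g$ define
\[
\Delta(g)=\bar V(g)-V_1^{\pi_g}(x^1),\qquad
v_h(g)=\sigma_h^2(\pi_g)+\frac{\Var(\pi_g)}H+b\Delta(g).
\]
Then $\Delta(g)\in[0,b]$ and $v_h(g)\in[0,5b^2]$. By \eqref{eq:telescope} and Lemma~\ref{lem:returns}(i),
\begin{equation}\label{eq:Delta}
\rho(\pi_g)\le\Delta(g)\le\gamma+\sum_he_h(g,g),\qquad
\sum_hv_h(g)=2\Var(\pi_g)+Hb\Delta(g).
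\end{equation}

\subsection{Analysis of One Batch}

\begin{lemma}\label{lem:calibration}
There are universal constants $c,C\ge1$ with the following property. Fix an optimistic $g$ and a length $n\le T$. With probability at least $1-11He^{-L}$, a batch of $n$ episodes of $\pi_g$ satisfies, for all $h$,
\[
\max_{m\le n}|S_m^h(f_\star)|\;\le\;\theta^h\;\le\;\bar\theta^h:=C\sqrt{L\min\{nb^2,\;nv_h(g)+w_h^2\}}.
\]
\end{lemma}
\begin{proof}
Write $\pi=\pi_g$, $\Delta=\Delta(g)$ and $\sigma_h=\sigma_h(\pi)$. We identify a function at step $h$ with its vector of values at $z_1^h,\dots,z_n^h$. We use $H$ regression events, each with failure probability $e^{-L}$. We also use \eqref{eq:N} for the variables $(Q_h^\star-Q_h^\pi)(z^h)$, $\delta_\pi^h$ and $U$, and \eqref{eq:B} for $\delta_\star^h$ and $U$. The total failure probability is at most $(7H+4)e^{-L}$. Note that $b^2L$, $bBL$, $B^2L$ and $Hb^2L$ are all at most $w_h^2$.

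\emph{Step 1: the statistic $W^h$.}
Let $\bar y^h(z)=\E_\pi[Y^h\mid z^h=z]$ and $\xi_i=Y_i^h-\bar y^h(z_i^h)$. Given $z_1^h,\dots,z_n^h$, the $\xi_i$ are independent and centered, and each lies in an interval of length $B$. Put $s=B\sqrt{2(\kappa_h+L)}$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-L}$,
\[
2\langle\xi,u-f_\star^h\rangle\le s\|u-f_\star^h\|\qquad\text{for all }u\in\cF_h.
\]
Since $\hat f^h$ minimizes the squared loss,
\[
\|\hat f^h-\bar y^h\|^2-\|f_\star^h-\bar y^h\|^2\le2\langle\xi,\hat f^h-f_\star^h\rangle\le s\big(\|\hat f^h-\bar y^h\|+\|f_\star^h-\bar y^h\|\big).
\]
Hence $\|\hat f^h-\bar y^h\|\le\|f_\star^h-\bar y^h\|+s$. Assumption~\ref{as:r} and Lemma~\ref{lem:returns}(iii) give $\|f_\star^h-Q_h^\star\|\le b$ and $\|\bar y^h-Q_h^\pi\|\le b$. With \eqref{eq:N}, Lemma~\ref{lem:returns}(ii) and $\rho(\pi)\le\Delta$, we obtain
\[
\|\hat f^h-Q_h^\pi\|\le\|Q_h^\star-Q_h^\pi\|+3b+s\lesssim\sqrt{nb\Delta}+B\sqrt{\kappa_h+L}.
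\]
Along trajectories of $\pi$ we have $V_{h+1}^\pi(x^{h+1})=Q_{h+1}^\pi(z^{h+1})$. The last display at steps $h$ and $h+1$ therefore gives $\big|\sqrt{W^h}-\|\delta_\pi^h\|\big|\lesssim\sqrt{nb\Delta}+w_h$. By \eqref{eq:N},
\begin{equation}\label{eq:W}
n\sigma_h^2\lesssim W^h+nb\Delta+w_h^2,\qquad W^h\lesssim n\sigma_h^2+nb\Delta+w_h^2.
\end{equation}

\emph{Step 2: the statistic $D$.}
We have $|U|\le B$ and $|\E U-\Delta|\le b/T$. Since $\bar V(g)\le B$, truncation does not increase the distance from the return to $\bar V(g)$. Thus
\[
\E U^2\le\E(\bar V(g)-G^1)^2=\Var(\pi)+\Delta^2\le\Var(\pi)+b\Delta.
\]
By \eqref{eq:B} and the AM--GM inequality,
\[
b\,\Big|\sum_iU_i-n\Delta\Big|\lesssim b\sqrt{nL\,\E U^2}+bBL\lesssim\frac{n\E U^2}H+w_h^2.
\]
Combining this with \eqref{eq:N} for $U$ yields
\begin{equation}\label{eq:D}
nb\Delta\lesssim D+w_h^2,\qquad D\lesssim nb\Delta+\frac{n\Var(\pi)}H+w_h^2.
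\end{equation}

\emph{Step 3: the threshold.}
Assumption~\ref{as:r} gives $|\delta^h(f_\star)-\delta_\star^h|\le2b/T$. So by \eqref{eq:B},
\begin{equation}\label{eq:S}
\max_{m\le n}|S_m^h(f_\star)|\lesssim\sqrt{nL\,\E(\delta_\star^h)^2}+bL.
\end{equation}
By Lemma~\ref{lem:returns}(ii) and the first inequalities in \eqref{eq:W} and \eqref{eq:D}, the right side is $\lesssim\sqrt{L(W^h+D+w_h^2)}$. The left side is also $\lesssim b\sqrt{nL}$: use \eqref{eq:S} if $n\ge L$, and the bound $nb$ if $n<L$. None of the constants so far depends on $c$, so a sufficiently large $c$ gives the first claim. The second inequalities in \eqref{eq:W} and \eqref{eq:D} give $W^h+D\lesssim nv_h(g)+w_h^2$, and hence $\theta^h\le\bar\theta^h$ for a suitable $C$.
\end{proof}

The next lemma detects a drift without any reference to the variance of the increments. This matters because the TD errors of a wrong function may be much noisier than those of $f_\star$.

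\begin{lemma}\label{lem:wald}
Let $S_m$ be the partial sums of i.i.d.\ variables with mean $e$ and absolute value at most $\nu$, where $\nu>0$. If $\theta\ge0$ is deterministic and $n|e|\ge4(\theta+\nu)$, then $\Pr(\max_{m\le n}|S_m|>\theta)\ge3/4$.
\end{lemma}
\begin{proof}
Let $\tau$ be the first $m\le n$ with $|S_m|>\theta$, and let $\tau=n$ if there is none. By Wald's identity, $|e|\,\E\tau=|\E S_\tau|\le\theta+\nu$. The probability of no crossing is at most $\Pr(\tau=n)\le\E\tau/n\le1/4$.
\end{proof}

Let $q_h(g,f)$ be the probability that a batch played with $g$ rejects $(f^h,f^{h+1})$. The probability is over both the length and the trajectories. We use the convention $0/0=0$.

\begin{lemma}\label{lem:power}
Let $g$ be optimistic, let $f\in\cF$, and put $e=e_h(g,f)$. Then
\[
\max\Big\{\frac{e^2}{b^2},\;\frac{e^2}{v_h(g)+w_h|e|}\Big\}\lesssim L\Big(q_h(g,f)+\frac1T\Big).
\]
\end{lemma}
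\begin{proof}
Assume $e\ne0$, and let $n_0=C'L\min\{b^2,\,v_h(g)+w_h|e|\}/e^2$ for a large universal constant $C'$. Since $|e|\le b\le w_h$, we have $n_0\ge1$. Every $n\ge n_0$ satisfies $n|e|\ge8\bar\theta^h\ge4(\bar\theta^h+b)$. Conditionally on such a length, Lemmas~\ref{lem:calibration} and~\ref{lem:wald} show that
\[
\max_{m\le n}|S_m^h(f)|>\bar\theta^h\ge\theta^h
\]
with probability at least $3/4-11He^{-L}\ge1/2$. If $n_0\le T$, then \eqref{eq:length} gives $q_h(g,f)\ge1/(2\lceil n_0\rceil)\ge1/(4n_0)$. In every case, therefore, $1/n_0\le4q_h(g,f)+1/T$.
\end{proof}

\subsection{Accumulation over Batches}

For the analysis we let the algorithm run for $T$ complete batches. The actual interaction consists of the first $T$ episodes of this run.

\begin{lemma}\label{lem:survival}
With probability at least $1-He^{-L}$, we have $\sum_{j<k}q_h(f_j,f)\le\beta_h$ for all $h$, all $k\le T$ and all $f\in\cV_k$.
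\end{lemma}
\begin{proof}
Fix $h$ and a pair $(f^h,f^{h+1})$, and let
\[
Z_k=\I\{\text{the pair is not rejected by batches }1,\dots,k\}\,\exp\Big(\sum_{j\le k}q_h(f_j,f)\Big).
\]
Given the earlier batches and $f_k$, the mean of $Z_k$ is $Z_{k-1}(1-q)\exp(q)\le Z_{k-1}$, where $q=q_h(f_k,f)$. So $Z_k$ is a nonnegative supermartingale with $Z_0=1$. By Ville's inequality, it ever exceeds $\exp(\beta_h)$ with probability at most $\exp(-\beta_h)$. There are at most $\exp(\beta_h-L)$ pairs for each $h$, and a union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:eluder}
Let $e:\cF\times\cF\to[-b,b]$ have $\dim(e)\le d$, where $d\ge1$. Let $f_1,\dots,f_K\in\cF$ with $K\le T$, and write $e_{jk}=e(f_j,f_k)$. Suppose that $v_1,\dots,v_K\in[0,5b^2]$, $w\ge0$ and $\alpha\ge1$ satisfy
\[
\sum_{j<k}\frac{e_{jk}^2}{v_j+w|e_{jk}|}\le\alpha\qquad\text{for all }k\le K.
\]
Then $\sum_k|e_{kk}|\lesssim\sqrt{d\alpha L\sum_kv_k}+d\alpha(w+b)L^2$.
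\end{lemma}
\begin{proof}
First consider $v>0$ and a set $I$ of indices with $v_j\le v$ for all $j\in I$. Let $N(\epsilon)$ be the number of $k\in I$ with $|e_{kk}|>\epsilon$, and fix $\epsilon>b/T$. Go through these $N(\epsilon)$ indices in increasing order. Place each $k$ in the first bucket whose current members $j$ satisfy $\sum_je_{jk}^2\le\epsilon^2$, and open a new bucket if there is none. By Definition~\ref{def:dim}, each bucket receives at most $d$ indices.

If $k$ skips a bucket, then $s^2=\sum_je_{jk}^2>\epsilon^2$, where the sum is over the current members of that bucket. These members contribute at least
\[
\frac{s^2}{v+ws}\ge\frac{\epsilon^2}{v+w\epsilon}
\]
to the sum in the hypothesis. Hence $k$ skips at most $\alpha(v+w\epsilon)/\epsilon^2$ buckets, and
\[
N(\epsilon)\le\min\Big\{|I|,\;d+\frac{d\alpha w}{\epsilon}+\frac{d\alpha v}{\epsilon^2}\Big\}.
\]
Since $\int_0^\infty\min\{|I|,d\alpha v/\epsilon^2\}\,\mathrm d\epsilon=2\sqrt{d\alpha v|I|}$, we obtain
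\[
\sum_{k\in I}|e_{kk}|=\int_0^bN(\epsilon)\,\mathrm d\epsilon\le b+db+d\alpha w\ln T+2\sqrt{d\alpha v|I|}.
\]

Now apply this to $I_0=\{k:v_k\le b^2/T\}$ and to the $O(L)$ nonempty sets $I_l=\{k:2^{l-1}b^2/T<v_k\le2^lb^2/T\}$, $l\ge1$, taking $v=2^lb^2/T$ for $I_l$. We have $v|I_0|\le b^2$, and $v|I_l|\le2\sum_{k\in I_l}v_k$ for $l\ge1$. Summing over $l$ with the Cauchy--Schwarz inequality proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{The good event.}
A function $g$ that is not optimistic satisfies
\[
g^1(x^1)<V_1^\star(x^1)-\gamma\le f_\star^1(x^1)-(\kappa+L)/\lambda.
\]
If $f_\star\in\cV_k$, it follows that $p_k(g)\le e^{-\kappa-L}$. Since $|\cF|\le e^\kappa$, the sample $f_k$ is then optimistic with probability at least $1-e^{-L}$. If $f_k$ is optimistic, Lemma~\ref{lem:calibration} shows that batch $k$ rejects no pair of $f_\star$ with probability at least $1-11He^{-L}$.

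Let $\mathcal G$ be the event that the conclusion of Lemma~\ref{lem:survival} holds and that, for every $k\le T$, we have $f_\star\in\cV_k$ and $f_k$ is optimistic. A union bound over the first failure gives $\Pr(\mathcal G^c)\le13HTe^{-L}\le1/T$.

\emph{From batches to episodes.}
Let $K\le T$ be the number of batches started within the first $T$ episodes. The event $\{k\le K\}=\{n_1+\dots+n_{k-1}<T\}$ and the function $f_k$ are determined before $n_k$ is drawn. Since $\rho\ge0$,
\begin{equation}\label{eq:episodes}
\E[\Reg(T)]\le\sum_{k=1}^T\E\big[\I\{k\le K\}\,n_k\,\rho(\pi_{f_k})\big]\le L\,\E\sum_{k\le K}\rho(\pi_{f_k})\le L\big(\E[R\,\I_{\mathcal G}]+b\big),
\end{equation}
where $R=\sum_{k\le K}\Delta(f_k)$. Each of the first $K$ batches contains at least one of the first $T$ episodes. Hence
\[
\Sigma:=\sum_{k\le K}\Var(\pi_{f_k})\le\sum_{t=1}^T\Var(\pi_t).
\]

\emph{Proof of \eqref{eq:main}.}
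On $\mathcal G$ we have $f_k\in\cV_k$. Lemmas~\ref{lem:power} and~\ref{lem:survival} give, for all $h$ and $k$,
\[
\sum_{j<k}\frac{e_h(f_j,f_k)^2}{v_h(f_j)+w_h|e_h(f_j,f_k)|}\lesssim L(\beta_h+1)\lesssim L\beta_h.
\]
By Lemma~\ref{lem:eluder} and $b\le w_h$,
\[
\sum_{k\le K}|e_h(f_k,f_k)|\lesssim L\sqrt{d\beta_h\sum_{k\le K}v_h(f_k)}+L^3d\beta_hw_h.
\]
Put $\beta=\sum_h\beta_h\le3L\kappa$. Summing over $h$ with Cauchy--Schwarz and using \eqref{eq:Delta}, we get
\[
R\lesssim T\gamma+L\sqrt{d\beta\,(2\Sigma+HbR)}+L^3d\beta\max_hw_h.
\]
By the AM--GM inequality, the occurrence of $R$ on the right can be absorbed into the left side:
\[
R\lesssim T\gamma+L\sqrt{d\beta\Sigma}+L^2bdH\beta+L^3d\beta\max_hw_h.
\]
Here $T\gamma=b+T(\kappa+L)/\lambda$ and $\max_hw_h=\tO(b\sqrt{\kappa_{\max}+H})$. Substituting into \eqref{eq:episodes} and using $\E\sqrt\Sigma\le\sqrt{\E\Sigma}$ proves \eqref{eq:main}.

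\emph{Proof of \eqref{eq:allT}.}
On $\mathcal G$, Lemmas~\ref{lem:power} and~\ref{lem:survival} also give $\sum_{j<k}e_h(f_j,f_k)^2/b^2\lesssim L\beta_h$. Apply Lemma~\ref{lem:eluder} with $v_k=b^2$ and $w=0$, and compare with the trivial bound $bT$:
\begin{equation}\label{eq:hoeffding}
\sum_{k\le K}|e_h(f_k,f_k)|\lesssim\min\big\{bT,\;bL\sqrt{d\beta_hT}+bd\beta_hL^3\big\}\lesssim bL^{3/2}\sqrt{d\beta_hT}.
\end{equation}
Hence $R\lesssim T\gamma+bL^{3/2}\sqrt{dH\beta T}$, and \eqref{eq:episodes} gives \eqref{eq:allT}.

Finally, let $\lambda\ge T/b$, so that $T\kappa/\lambda\le b\kappa$. In \eqref{eq:main} this is dominated by the middle term. In \eqref{eq:allT} it can be dropped because $\Reg(T)\le bT$ and $\min\{bT,b\kappa\}\le b\sqrt{\kappa T}$. The bound \eqref{eq:worst} follows from \eqref{eq:main} and Lemma~\ref{lem:returns}(i). \qed

\section{Proofs of the Remaining Results}

\subsection{Proof of Proposition~\ref{prop:lower} (Decoupling without Completeness)}

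Let $N=8T$ and $S=4T^2$, and let the action set be $[N]$. An MDP in the family is indexed by $i^\star\in[N]$ and a table $\tau\in\{0,1\}^{S\times N}$. At steps 1 and 2 the actions have no effect and the rewards are zero. The state at step 2 is a uniformly random $x\in[S]$. The state at step 3 is a vector $y\in\{0,1\}^N$, where $y_i=\tau(x,i)$ for $i\ne i^\star$ and $y_{i^\star}$ is a fresh fair bit. Action $a$ at step 3 earns $y_{i^\star}\I\{a=i^\star\}$.

Let $\cF_1$ and $\cF_2$ contain only the constant $1/2$, and let $\cF_3$ consist of the $N$ functions $(y,a)\mapsto y_i\I\{a=i\}$. The member of $\cF$ with index $i^\star$ is $Q^\star$, and $V_1^\star(x^1)=1/2$.

Every $f\ne Q^\star$ has $\BE_2(f)=\pm1/2$ at every state of step 2. By \eqref{eq:telescope}, the sum $\sum_he_h(f,f)$ is zero for $f=Q^\star$ and at most $1/2$ otherwise. Consider a sequence in which $m$ terms differ from $Q^\star$. The left side of \eqref{eq:dc} is at most $m/2$, and the triple sum is at least $m(m-1)/8$. For $\mu\le1$,
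\[
\frac m2-\frac{\mu m(m-1)}8\le\frac{5m-\mu m^2}8\le\frac1\mu,
\]
so $\dc(\mu)\le4$.

Now draw $i^\star$ and $\tau$ uniformly and independently. Consider a reference process in which $x$ and $y$ are fresh and uniform in every episode and all rewards are zero. Revealing the rows of $\tau$ as they are needed couples the two processes until a state $x$ repeats or action $i^\star$ is taken at step 3. The reference process is independent of $i^\star$, so one of these events occurs with probability at most $T^2/(2S)+T/N=1/4$. If neither occurs, the agent earns nothing. Its expected total reward is thus at most $T/4$, and its regret averaged over the family is at least $T/2-T/4$. \qed

\subsection{Proof of Proposition~\ref{prop:golf} (Complete Classes)}

Fix $h$ and a pair $(f^h,f^{h+1})\in\cF_h\times\cF_{h+1}$. Write $\BE=\BE_h(f)(z^h)$ and $\xi=\delta^h(f)-\BE$. Given $z^h$, the variable $\xi$ is centered and lies in an interval of length $b$. The excess loss is $\delta^h(f)^2-\xi^2=\BE^2+2\BE\xi$. By Hoeffding's lemma,
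\[
\E\big[\exp\big(-(\BE^2+2\BE\xi)/b^2\big)\,\big|\,z^h\big]\le\exp\big(-\BE^2/(2b^2)\big)\le1-\BE^2/(4b^2).
\]
Ville's inequality and a union bound show that, with probability at least $1-He^{-L}$, for all $h$, all $k$ and all pairs,
\[
\frac14\sum_{j<k}\E_{\pi_{f_j}}\big[\BE_h(f)(z^h)^2\big]\le\cL_k^h(f^h,f^{h+1})-\cL_k^h(\cT_hf^{h+1},f^{h+1})+b^2\beta_h.
\]
Taking $f^{h+1}=Q_{h+1}^\star$ shows that $f_\star=Q^\star$ always satisfies the added constraint. The proof of Theorem~\ref{thm:main} needs only that the support of $p_k$ contains $f_\star$ and lies in $\cV_k$. It therefore goes through once this event is included in $\mathcal G$, whose failure probability remains at most $1/T$.

Under completeness, the right side above is at most $2b^2\beta_h$ for $f=f_k$. On $\mathcal G$, \eqref{eq:Delta} and \eqref{eq:dc} then give
\[
R\le\sum_{k\le T}\Delta(f_k)\le T\gamma+8\mu Tb^2\beta+\frac{\dc(\mu)}{4\mu}.
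\]
The claim follows from \eqref{eq:episodes}. \qed

\subsection{Proof of Theorem~\ref{thm:vtype} (Bellman Rank)}

In a batch played with $g$, the weighted TD error $X(f)=A\,\I\{a^h=\pi_f(x^h,h)\}\,\delta^h(f)$ has mean $e_h^{\mathrm V}(g,f)$ and absolute value at most $Ab$. It depends on $f$ only through $(f^h,f^{h+1})$. The variable $X(f_\star)$ is within $2Ab/T$ of $A\,\I\{a^h=\pi_{f_\star}(x^h,h)\}\,\delta_\star^h$, which is centered and has second moment at most $Ab^2$. By \eqref{eq:B}, for large enough $c'$ a batch rejects a pair of $f_\star$ with probability at most $2He^{-L}$.

Let $e=e_h^{\mathrm V}(g,f)\neq0$. Since $|e|\le b$, Lemma~\ref{lem:wald} applies as soon as $n\ge C'ALb^2/e^2$. As in Lemma~\ref{lem:power}, the rejection probability therefore satisfies $e^2/b^2\lesssim AL(q_h(g,f)+1/T)$. Lemma~\ref{lem:survival} and the argument for optimism are unchanged. By \eqref{eq:N} applied to $\sqrt{n_k}\le\sqrt T$, we also have $\sum_{k\le T}n_k\lesssim TL$, which gives the number of episodes. All these events hold together with probability at least $1-(T+2HT+H+2)e^{-L}\ge1-1/T$.

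On their intersection, $\sum_{j<k}e_h^{\mathrm V}(f_j,f_k)^2/b^2\lesssim AL\beta_h$ for all $h$ and $k$. The computation in \eqref{eq:hoeffding} gives
\[
\sum_{k\le T}|e_h^{\mathrm V}(f_k,f_k)|\lesssim bL^{3/2}\sqrt{d_{\mathrm V}A\beta_hT}.
\]
Since $e_h^{\mathrm V}(g,g)=e_h(g,g)$, inequality \eqref{eq:Delta} yields
\[
\sum_{k\le T}\rho(\pi_{f_k})\lesssim b(\kappa+L)+bL^{3/2}\sqrt{d_{\mathrm V}AH\beta T}.
\]
The left side is also at most $bT$, so the first term can be absorbed into the second. \qed

\subsection{Proof of Corollary~\ref{cor:linear} (Linear Settings)}

\begin{lemma}\label{lem:rank}
If $e:\cF\times\cF\to[-b,b]$ has rank $r\ge1$ as a matrix, then $\dim(e)\lesssim r\ln(2rT)$.
\end{lemma}
\begin{proof}
\citet[Proposition~11]{jin} show that a factorization $e(g,f)=\langle X(g),X'(f)\rangle$ in $\mathbb R^r$ with $\|X(g)\|_2\|X'(f)\|_2\le\zeta$ implies dimension $O(1+r\ln(1+\zeta/\epsilon))$ at scale $\epsilon$. Choose $r$ rows of $e$ that span the largest volume. By Cramer's rule, every row is a linear combination of these rows with coefficients in $[-1,1]$. This gives a factorization with $\zeta=rb$. Take $\epsilon=b/T$.
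\end{proof}

Let $\bar\cF_h$ be the set of linear functions of $\phi$ with values in $[0,H]$. In the linear $Q^\star/V^\star$ case, keep only those whose maximum over actions is linear in $\psi$. In both cases $Q_h^\star\in\bar\cF_h$; under linear Bellman completeness this follows by backward induction. Let $\cF_h$ be a maximal $(b/T)$-separated subset of $\bar\cF_h$ in the supremum norm, and let $\cF=\prod_h\cF_h$. Then Assumptions~\ref{as:b} and~\ref{as:r} hold, and a volume comparison gives $|\cF_h|\le(1+2T)^{d_\phi}$. Hence $\kappa_{\max}=\tO(d_\phi)$ and $\kappa=\tO(d_\phi H)$.

Under linear Bellman completeness, every residual $\BE_h(f)$ is linear in $\phi$. In the linear $Q^\star/V^\star$ case, as observed by \citet{du},
\[
\BE_h(f)(z)=(f^h-Q_h^\star)(z)-\E\big[f^{h+1}(x^{h+1})-V_{h+1}^\star(x^{h+1})\,\big|\,z^h=z\big]
\]
lies in a fixed vector space of dimension at most $2d_\phi$. In both cases $e_h$ has rank at most $2d_\phi$, so $d=\tO(d_\phi)$ by Lemma~\ref{lem:rank}. Substituting into \eqref{eq:main} gives the stated bound. The final claim follows from $\Var(\pi_t)\le H^2$. \qed

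\end{document}
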